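# Distributed optimization with small communication delay on a directed network: a corrected theorem and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper revisits the theorem of Yang, Pan, Zhang and Chen on a delayed consensus-gradient controller for unbalanced directed networks. The local costs are convex and differentiable, with nonempty bounded minimizer sets, and the gain is vanishing and nonintegrable. The printed statement is false: even with a nonnegative gain and an arbitrarily small delay, a trajectory can be unbounded. Suppose that the network is strongly connected, the gain is nonnegative, and the delay is at most $d<1/(2\Delta)$, where $\Delta$ is the largest diagonal entry of the Laplacian. We prove that unboundedness is then the only obstruction: every bounded trajectory approaches the set of optimal consensus states. If, in addition, the gain is nonincreasing, or the gradients are bounded or globally Lipschitz, every trajectory does so. The proof uses one functional and one compactness argument.

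**Key words:** communication delay; multi-agent systems; distributed optimization; unbalanced directed network; cocoercivity

## 1 Introduction

In distributed optimization, each agent knows one convex cost, and the agents must agree on a minimizer of the sum. A standard controller adds a consensus term to a local gradient multiplied by a vanishing gain $\alpha(t)$.

Without delay, such dynamics are well understood. Attouch and Czarnecki [1] studied gradient flows with a vanishing coefficient by energy methods. Wang and Ren [2] treated step sizes that are not square summable, assuming bounded subgradients. Lin et al. [3] allowed unbounded gradients, proving boundedness, consensus and optimality in turn. In the delayed setting, Doan et al. [4] analysed a related gradient method with a constant delay.

The closest work is that of Yang et al. [5], which combines a time-varying delay, an unbalanced network and unbounded gradients. Their Theorem 1 asserts consensus and convergence to the optimal set. Its proof uses a block matrix inequality, Schur complements and LaSalle's principle for consensus, and a second Lyapunov function for optimality. Two steps fail. The matrix in their Lemma 6 has the positive semidefinite diagonal block $L^{\mathrm T}L$, so it cannot be negative definite. Also, boundedness of the states is inferred from consensus, which does not imply it. We know of no other proof.

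The contributions of this paper are as follows. Firstly, we show that the printed theorem cannot be proved. It omits the sign of the gain and a bound on the delay, and it remains false when both are supplied. Secondly, once these two conditions are supplied, we prove its conclusion for every trajectory for which it can hold, namely every bounded one. Our delay range contains the one required in [5, Lemma 6] and puts no condition on the derivative of the delay. Thirdly, when the gain is also nonincreasing, the same proof covers all trajectories, with no growth condition on the gradients. It needs no block matrix inequality, spectral gap or invariance principle, and it gives boundedness, consensus and optimality together.

The ingredients have precedents. Pairing cocoercivity with a sum of past increments comes from asynchronous fixed-point iterations [6–7], and the corresponding integral also appears in [5]. The energy term "gain times cost" is used in [1]. The final trapping argument is of the kind used in [2]. What shortens the proof is that the energy term cancels the uncontrolled gradient produced by the delay integral.

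Sec. 2 gives the notation and assumptions, Sec. 3 the theorem and its proof, Sec. 4 the counterexamples and an application, and Sec. 5 the conclusion.

## 2 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $P_K$ for the projection onto a closed convex set $K$. Let $G$ be a directed graph on $N\ge2$ nodes with weights $a_{ij}\ge0$ and $a_{ii}=0$. Its Laplacian acts on $x=(x_1,\dots,x_N)\in(\mathbb R^n)^N$ by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. Put
$$\Delta=\max_i\sum_j a_{ij},\qquad \mu=\frac1{2\Delta}.$$
The agents obey $\dot x_i=u_i$, and the problem is
$$\text{minimize } F(x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to } x_1=\dots=x_N. \tag{1}$$

**Assumption 1** The delay $\tau$ is continuous, and $0\le\tau(t)\le d<\mu$.

**Assumption 2** $G$ has a spanning tree, and there is a vector $p$ with positive entries such that $p^{\mathrm T}L=0$ and $\sum_i p_i=1$. Equivalently, $G$ is strongly connected.

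**Assumption 3** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, and its set of minimizers is nonempty and bounded.

**Assumption 4** The set $X$ of minimizers of $\sum_i f_i$ is nonempty, closed and convex.

**Assumption 5** The gain $\alpha$ is bounded, measurable and nonnegative, $\alpha(t)\to0$, and $\int_0^\infty\alpha\,\mathrm dt=\infty$.

By Assumption 3, each $f_i$ is $C^1$ and has bounded sublevel sets [8, Corollaries 25.5.1 and 8.7.1]. Subtracting constants, we take $\min f_i=0$. Then $F\ge0$, and $F$ has bounded sublevel sets. The solution set $Z=\{(s,\dots,s):s\in X\}$ of (1) is therefore compact and convex. Let $F^*$ be the value of $F$ on $Z$.

On $(\mathbb R^n)^N$ we use the inner product $\langle x,y\rangle=\sum_i p_ix_i^{\mathrm T}y_i$ and its norm $\|\cdot\|$. The identity in the next lemma is classical; see, for example, [9].

**Lemma 1** Under Assumption 2, $\langle z,Ly\rangle=0$ whenever $z_1=\dots=z_N$, and
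$$\langle y,Ly\rangle=\frac12\sum_{i,j}p_ia_{ij}|y_i-y_j|^2\ \ge\ \mu\|Ly\|^2 .$$
In particular, $Ly=0$ implies $y_1=\dots=y_N$.

**Proof** The first claim is $p^{\mathrm T}L=0$. For the identity, multiply
$$2y_i^{\mathrm T}(y_i-y_j)=|y_i-y_j|^2+|y_i|^2-|y_j|^2$$
by $p_ia_{ij}$ and sum. The last two terms cancel because $p^{\mathrm T}L=0$. The inequality follows from the Cauchy–Schwarz bound $|(Ly)_i|^2\le\Delta\sum_ja_{ij}|y_i-y_j|^2$. If $Ly=0$, the identity gives $y_i=y_j$ on every edge. ∎

**Remark 1** Positivity of $p$ is also needed in [5], whose controller divides by $p_i$. The sign condition $\alpha\ge0$ is used in inequality (23) there. The proof in [5] further requires $\dot\tau\le h<1$ and
$$d<d_0:=\frac{\lambda_2(\bar L)}{\big(\frac14\max_ip_i+\frac2{1-h}\big)N\lambda_N(L^{\mathrm T}L)},$$
where $\bar L=\Lambda L+L^{\mathrm T}\Lambda$, $\Lambda=\operatorname{diag}(p)$, and eigenvalues are listed in increasing order.

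This requirement implies Assumption 1. Indeed, $h\ge0$ because $\tau\ge0$ on a half-line. By Lemma 1, $\bar L$ is positive semidefinite. Its trace is at most $2\Delta$, so $\lambda_2(\bar L)\le2\Delta/(N-1)$. Also $\lambda_N(L^{\mathrm T}L)\ge\Delta^2$, since $\Delta$ is an entry of $L$. Hence
$$d_0<\frac1{N(N-1)\Delta}\le\mu .$$

## 3 Main results

The controller of [5] is
$$u_i(t)=-\sum_{j=1}^Na_{ij}\big(x_i(t-\tau(t))-x_j(t-\tau(t))\big)-\alpha(t)\frac{\nabla f_i(x_i(t))}{p_i}. \tag{2}$$
Write $x_\tau=x(t-\tau(t))$, $v=Lx_\tau$ and $g_i=\nabla f_i(x_i)/p_i$. Then $g$ is the gradient of $F$ for $\langle\cdot,\cdot\rangle$, and the closed loop is
$$\dot x=-v-\alpha g. \tag{3}$$

Every continuous initial history has a local absolutely continuous solution [10, Ch. 2]. If $x^0$ is an unconstrained minimizer of $F$, then $\langle x-x^0,g\rangle\ge0$, so $\frac{\mathrm d}{\mathrm dt}\|x-x^0\|\le\|Lx_\tau\|$. By Gronwall's inequality, solutions exist for all $t\ge0$.

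**Theorem 1** Let Assumptions 1–5 hold, and let $x$ be a solution of (3). Then
$$\operatorname{dist}(x(t),Z)\to0, \tag{4}$$
that is, $x_i-x_j\to0$ and $\operatorname{dist}(x_i,X)\to0$ for all $i,j$, in each of the following cases:

(a) $\alpha$ is nonincreasing;

(b) each $\nabla f_i$ is bounded or globally Lipschitz;

(c) $x$ is bounded.

Since $Z$ is compact, (c) is also necessary for (4).

**Proof** Fix $c$ with $d<c<\mu$. Take $\beta=\alpha$ in case (a), and $\beta=0$ in the other cases. For $t\ge c$, let $V=V_1+V_2\ge0$, where
$$V_1=\operatorname{dist}(x,Z)^2,\qquad V_2=2c\beta F(x)+\int_{t-c}^t(s-t+c)\|\dot x(s)\|^2\,\mathrm ds .$$
Put $J=\int_{t-c}^t\|\dot x(s)\|^2\mathrm ds$. The integral in $V_2$ is at most $cJ$ and has derivative $c\|\dot x\|^2-J$. By Cauchy–Schwarz,
$$\|x-x_\tau\|^2\le dJ. \tag{5}$$
Differential inequalities below are meant in integrated form, so $\alpha$ need not be differentiable.

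Firstly, we estimate $\dot V_1$. Convexity of $F$, Lemma 1, Young's inequality and (5) give
$$\begin{aligned}\dot V_1&=-2\langle x-P_Zx,\ v+\alpha g\rangle\\
&\le-2\langle x_\tau,v\rangle-2\langle x-x_\tau,v\rangle-2\alpha(F-F^*)\\
&\le-(2\mu-c)\|v\|^2+\tfrac dcJ-2\alpha(F-F^*).\end{aligned} \tag{6}$$

Secondly, we show that, for some constant $C\ge0$,
$$\dot V_2\le\mu\|v\|^2-J+C\alpha^2(1+F). \tag{7}$$
In case (a), $F\ge0$ and $\alpha$ is nonincreasing, so
$$\dot V_2+J\le2c\alpha\langle g,\dot x\rangle+c\|\dot x\|^2\le c\|\dot x+\alpha g\|^2=c\|v\|^2 .$$
In cases (b) and (c),
$$\dot V_2+J=c\|v+\alpha g\|^2\le\mu\|v\|^2+\tfrac{c\mu}{\mu-c}\alpha^2\|g\|^2,$$
and $\|g\|^2/(1+F)$ is bounded along the solution. This is clear for a bounded solution or a bounded gradient. For an $\ell$-Lipschitz gradient it follows from $0\le f_i(s-\nabla f_i(s)/\ell)\le f_i(s)-|\nabla f_i(s)|^2/(2\ell)$. Thus (7) holds. Adding (6), we get
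$$\dot V\le H:=-(\mu-c)\|v\|^2-\big(1-\tfrac dc\big)J-2\alpha(F-F^*)+C\alpha^2(1+F). \tag{8}$$

Finally, fix $\varepsilon>0$. We claim that there are $\delta>0$ and $T_\varepsilon$ such that
$$H(t)\le-\delta\alpha(t)\quad\text{whenever } t\ge T_\varepsilon\text{ and }V(t)\ge\varepsilon. \tag{9}$$
Otherwise there are times $t_k\to\infty$ at which $V\ge\varepsilon$ and $H>-\alpha/k$. At these times,
$$0\le(\mu-c)\|v\|^2+\big(1-\tfrac dc\big)J<\alpha\Big[2F^*+C\alpha+\tfrac1k-(2-C\alpha)F\Big].$$
The bracket is positive and $\alpha\to0$, so $\limsup_k F(x(t_k))\le F^*$. Hence $x(t_k)$ is bounded, and the right side tends to zero. Thus $v\to0$ and $J\to0$ along $t_k$, and (5) gives $Lx(t_k)\to0$. Every limit point of $x(t_k)$ is therefore a consensus state with $F\le F^*$, so it lies in $Z$. It follows that $V(t_k)\to0$, a contradiction.

Since $V\ge0$ and $\int^\infty\alpha\,\mathrm dt=\infty$, (8) and (9) force $V<\varepsilon$ at some time after $T_\varepsilon$. They also show that $V$ has no upward jumps and is then nonincreasing while above $\varepsilon$. So $V\le\varepsilon$ from that time on. Hence $V\to0$, which gives (4). ∎

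## 4 Counterexamples and application

The proof above does not use this section. Here we show why the printed statement of [5] has to be corrected. That statement bounds $\tau$ by an arbitrary $d$, and asks of the gain only that $\alpha\to0$ and $\int_0^\infty|\alpha|\,\mathrm dt=\infty$.

Take $N=3$ and $a_{12}=a_{21}=a_{23}=a_{31}=1$, with all other weights zero. This graph is strongly connected and unbalanced, with $p=(\frac12,\frac14,\frac14)$. Let $\tau\equiv d$ and $f_i=p_i\psi_i$, with $\psi_3=\psi_2$. On setting $x_3=x_2$, every solution of
$$\dot x_i(t)=x_{3-i}(t-d)-x_i(t-d)-\alpha(t)\nabla\psi_i(x_i(t)),\qquad i=1,2, \tag{10}$$
gives a solution of (3).

**Example 1** (sign of the gain) Let $n=1$, $\psi_i(s)=s^2/2$ and $\alpha=-1/(1+t)$. Then $x_1=x_2=1+t$ solves (10).

**Example 2** (size of the delay) Let $n=1$, $\psi_i(s)=\operatorname{dist}(s,[-1,1])^2$ and $d=\pi/4$. For every gain, $x_1=-x_2=\sin2t$ solves (10), and there is no consensus.

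The next result shows that Theorem 1 fails if the alternatives (a)–(c) are deleted, even when $d<d_0$. Rotation by many small projections is borrowed from [11–12]. Building a convex function from nested convex sets is in the spirit of [13].

**Proposition 1** For every $d\in(0,\pi/4)$ there are strongly convex $C^1$ functions $\psi_1,\psi_2$ on $\mathbb R^3$, both minimized at $0$, and a continuous gain satisfying Assumption 5, such that (10) has an unbounded solution.

**Proof** We first build an expanding cycle from instantaneous projections, and then realize it by pulses of the gain. Histories on $[-d,0]$ carry the supremum norm over time and over both agents.

*Step 1: nested cones.* Write points of $\mathbb R^3$ as $(y,w)\in\mathbb C\times\mathbb R$. Fix an integer $m\ge1$ and $\eta>0$. Put $\theta=\pi/(3m)$ and
$$S(k,l)=\{re^{\mathrm i\varphi}:r\ge0,\ k\theta\le\varphi\le l\theta\}.$$
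Let $S_0=\mathbb C$ and $S_k=S(0,2m-k)$ for $1\le k\le2m$. Let $(l_1(k),l_2(k))$, $0\le k\le4m$, move in unit steps from $(0,0)$ to $(m,0)$, then to $(m,2m)$, then to $(2m,2m)$. For $i=1,2$, define
$$\begin{aligned}K_i^k&=\{(y,w):(-1)^iw\ge\eta\operatorname{dist}(y,S_k)\},&&0\le k\le2m,\\
K_i^{2m+k}&=K_i^{2m}\cap\big(S(l_i(k),2m)\times\mathbb R\big),&&1\le k\le4m.\end{aligned}$$
These are closed convex cones, decreasing in the upper index. The *jump* $\Pi_k$ projects the current state of each agent $i$ successively onto $K_i^0,\dots,K_i^k$. It is nonexpansive.

Between jumps, let (10) run with $\alpha=0$. The mean of the two agents is then constant, and their difference solves $\dot e=-2e(t-d)$. This equation is exponentially stable when $0<2d<\pi/2$ [10]. So, uniformly on bounded sets of histories, a long wait approximates the map $W$ that replaces a history by the constant consensus history at its current mean.

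*Step 2: an expanding cycle.* In the first phase, apply $\Pi_{3m},\Pi_{5m},\Pi_{6m}$ at times $0,d,2d$, and then apply $W$. This sends a history $\chi$ to a consensus state $(y_\chi,w_\chi)$.

In the second phase, for $k=0,\dots,2m$ in turn, iterate $W\Pi_k$ to its limit. The map $W\Pi_0$ sends $(y,w)$ to $(y,w/2)$. For $k\ge1$ and $y\in S_{k-1}$, the point $(y,0)$ already lies in $K_i^{k-1}$. Its projection onto $K_i^k$ is $(y',(-1)^i\eta\operatorname{dist}(y',S_k))$, where $y'$ minimizes $|y'-y|^2+\eta^2\operatorname{dist}(y',S_k)^2$. Thus $W\Pi_k$ sends $(y,0)$ to $(y',0)$, with
$$y'=y+\frac{\eta^2}{1+\eta^2}(P_{S_k}y-y)\in S_{k-1},$$
and the iterates tend to $(P_{S_k}y,0)$.

Let $E$ be the constant history $x_1=x_2=(1,0)$. Since $S_{2m}=[0,\infty)$, the two phases send every $\chi$ to $r(\chi)E$, where
$$r(\chi)=P_{S_{2m}}\cdots P_{S_1}y_\chi\ge0$$
is continuous in $\chi$.

We show that $r(E)>1$ for suitable $m$ and $\eta$. Each cone is contained in its version with $\eta=0$, and each point $q$ of that version lies within $\eta|q|$ of it. Hence the projections converge as $\eta\downarrow0$, and it suffices to compute $y_E$ with $\eta=0$. Then $w$ stays zero and the jumps are projections onto planar sectors. Because $\cos^{2m}\theta\to1$, successive projections through angles at most $\theta$ tend to rotations as $m\to\infty$.

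Put $\omega=e^{\mathrm i\pi/3}$, so that $\omega-1=\omega^2$. In the limit $m\to\infty$, the pair $(y_1,y_2)$ moves as follows.

- At time $0$ it jumps to $(\omega,1)$, and it rests there until time $d$.
- At time $d$ it jumps to $(\omega,\omega^2)$.
- On $(d,2d)$ its velocity is $(-\omega^2,\omega^2)$, so it reaches $((1-d)\omega+d,\ (1+d)\omega^2)$.
- At time $2d$ it jumps to $(\sqrt{1-d+d^2}\,\omega^2,\ (1+d)\omega^2)$.

Averaging and rotating back to the real axis gives
$$\lim_{m\to\infty}\lim_{\eta\downarrow0}r(E)=\frac{1+d+\sqrt{1-d+d^2}}2\ge1+\frac d4 .$$
So we can fix $m$, $\eta$ and a closed ball $B$ of continuous histories, with centre $E$ and radius $\rho\in(0,1)$, on which $r\ge r_0>1$.

The iterations above converge uniformly on bounded sets of their stated starting points, and $W\Pi_k$ is nonexpansive on consensus states. We may therefore truncate each iteration, and then replace each of the finitely many maps $W$ by a sufficiently long wait, exceeding $2d$. This gives a finite schedule of jumps, of some duration $T$, which sends every $\chi\in B$ to within $\rho/2$ of $r(\chi)E$. From now on, constants in $O(\cdot)$ depend only on the data fixed so far.

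*Step 3: jumps as gradient flows.* For $M\ge2$, let
$$\phi_i=\frac13\sum_{k=0}^{6m}M^{-2k}\operatorname{dist}(\cdot,K_i^k)^3 .$$
This function is convex, $C^1$, nonnegative and homogeneous of degree three. Monotonicity of $\nabla\phi_i$ gives, for any $\kappa(t)\ge0$,
$$\dot q=-\kappa\nabla\phi_i(q)+e,\quad \dot{\tilde q}=-\kappa\nabla\phi_i(\tilde q)\quad\Longrightarrow\quad \tfrac{\mathrm d}{\mathrm dt}|q-\tilde q|\le|e|. \tag{11}$$

We claim that, on any fixed bounded set, the gradient flow of $\phi_i$ for time $M^{2k+1}$ is within $O(1/M)$ of the action of $\Pi_k$ on agent $i$. For $k=6m$, we claim the same for all longer times.

By induction, at time $M^{2k-1}$ the flow is within $O(1/M)$ of the point $q\in K_i^{k-1}$ given by $\Pi_{k-1}$. For $k=0$, use time $0$ and the initial point instead. From $q$, follow the flow of the $k$th summand alone. It runs along the segment from $q$ to $P_{K_i^k}q$, and the remaining distance obeys $\dot D=-M^{-2k}D^2$. At time $M^{2k+1}$ we therefore have $D\le1/(M-M^{-1})$.

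The segment lies in all earlier cones, so the gradients of the earlier summands vanish on it. The gradients of the later summands are $O(M^{-2k-2})$, so by (11) they contribute an error $O(1/M)$. For $k=6m$ there are no later summands. This proves the claim.

*Step 4: the costs and the gain.* Put $\psi_i=\phi_i+|\cdot|^2/2$, and let $0<\sigma<d$. For each scheduled jump $\Pi_k$, at time $s$ say, take a continuous nonnegative pulse supported in $[s,s+\sigma]$ with integral $M^{2k+1}$. Let $\kappa$ be the sum of these pulses. Let $b\not\equiv0$ be continuous, with $0\le b\le1$, and supported in $[2d,2d+\sigma]$, the interval belonging to $\Pi_{6m}$.

Start from the history $R_1E$. Suppose that at time $(j-1)T$ the history is $R_j\chi_j$, with $\chi_j\in B$ and $R_j\ge R_1$. Measuring time from that moment, set
$$\alpha=\kappa/R_j+b/j\quad\text{on }[0,T].$$
Then $q=x/R_j$ satisfies
$$\dot q_i=q_{3-i}(t-d)-q_i(t-d)-(\kappa+R_jb/j)\nabla\phi_i(q_i)-\alpha q_i .$$
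The last two terms cannot increase $|q_i|$, so $|q_i|\le2e^{2T}$ on $[0,T]$.

Put $\epsilon=1/M+\sigma+R_1^{-1}\int_0^T\kappa\,\mathrm dt$, so that $\int_0^T\alpha\,\mathrm dt\le\epsilon$. By (11) and Step 3, each pulse performs its jump with error $O(\epsilon)$. The term $R_jb/j$ only lengthens the flow for $\Pi_{6m}$, which Step 3 allows.

Outside the pulses, $q$ obeys the same linear delay equation as the scheduled motion. The pulse intervals have total length $O(\sigma)$, so they contribute $O(\sigma)$ to the integral of the delayed terms. By Gronwall's inequality, the two motions differ by $O(\epsilon)$ outside the pulses, and in particular on $[T-d,T]$. This bound is uniform in $j$ and $\chi_j$.

Choose $M$ large, $\sigma$ small, and then $R_1$ large, so that this difference is at most $\rho/2$. The final history of $q$ is then within $\rho$ of $r(\chi_j)E$, so it lies in $r(\chi_j)B$. The construction therefore continues with $R_{j+1}=r(\chi_j)R_j\ge r_0R_j$.

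Since $R_j\to\infty$ and $\rho<1$, the solution is unbounded. The gain is continuous, nonnegative and tends to zero. Its integral is at least $\sum_j j^{-1}\int b\,\mathrm dt=\infty$. ∎

**Example 3** (application) The eight-agent example of [5] has quadratic and quartic costs, $\alpha=1/(1+t)$, $\Delta=3$ and $p=\frac1{170}(16,36,27,11,6,34,28,12)$. By Theorem 1(a), all agents converge to $(-\frac12,-\frac12)$ from every initial history whenever $d<1/6$. By comparison, $d_0<1/168$. The delay simulated in [5] reaches $39/160$ and is covered by neither bound.

## 5 Conclusion

The theorem of [5] is false as printed, and a nonnegative gain with a small delay does not repair it. Under Assumptions 1–5, a trajectory of the controller (2) approaches the optimal consensus set exactly when it is bounded. All trajectories do so if the gain is nonincreasing, or if the gradients are bounded or globally Lipschitz. All three cases follow from the single inequality (8). Our unbounded trajectory lies in dimension three, and we have not decided whether one exists in dimension one or two.

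## References

[1] ATTOUCH H, CZARNECKI M-O. Asymptotic behavior of coupled dynamical systems with multiscale aspects. arXiv:0904.0397, 2009.

[2] WANG P, REN W. Distributed subgradient-based multi-agent optimization with more general step sizes. arXiv:1602.00048, 2016.

[3] LIN P, REN W, YANG C, et al. Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes. arXiv:1703.08898, 2017.

[4] DOAN T T, BECK C L, SRIKANT R. On the convergence rate of distributed gradient methods for finite-sum optimization under communication delays. arXiv:1708.03277, 2017.

[5] YANG Z, PAN X, ZHANG Q, et al. Distributed optimization of multi-agent with communication delay and directed network. *Control Theory & Applications*, 2021, 38(9): 1414–1420.

[6] PENG Z, XU Y, YAN M, et al. ARock: an algorithmic framework for asynchronous parallel coordinate updates. *SIAM Journal on Scientific Computing*, 2016, 38(5): A2851–A2879.

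[7] HANNAH R, YIN W. On unbounded delays in asynchronous parallel fixed-point algorithms. arXiv:1609.04746, 2016.

[8] ROCKAFELLAR R T. *Convex Analysis*. Princeton: Princeton University Press, 1970.

[9] ZHANG H, LEWIS F L, QU Z. Lyapunov, adaptive, and optimal design techniques for cooperative systems on directed communication graphs. *IEEE Transactions on Industrial Electronics*, 2012, 59(7): 3026–3041.

[10] HALE J K, VERDUYN LUNEL S M. *Introduction to Functional Differential Equations*. New York: Springer, 1993.

[11] HUNDAL H S. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 2004, 57: 35–61.

[12] KOPECKÁ E, PASZKIEWICZ A. Strange products of projections. arXiv:1508.05029, 2015.

[13] BOLTE J, PAUWELS E. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
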